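# The Degree of Invariants Needed to Separate Group-Based Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the degree of the phylogenetic invariants needed to separate all $r$-class mixtures on binary trees, for group-based models with enough leaves. For the Jukes-Cantor model on $n\ge 45+10\log_2 r$ leaves, it is exactly $r$. For $n\ge C\log (2r)$, with $C$ a constant, it is exactly $r$ for the Kimura 2-parameter model and exactly $2r$ for the Cavender-Farris-Neyman and Kimura 3-parameter models. The trees need not share any structure. The proofs count linear invariants and quadratic monomials, and use no symbolic computation.

## 1. Introduction

A phylogenetic mixture model describes sequences whose sites fall into $r$ classes, each evolving along its own tree. The trees can be inferred only if different multisets of trees produce different distributions. The usual certificate for this is a *phylogenetic invariant*, a polynomial that vanishes on all distributions arising from a given multiset. Following Long and Sullivant [9], we call two multisets *separated* if each has an invariant that is not an invariant of the other.

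For arbitrary trees, generic identifiability of the tree parameters has been proved for 2-class mixtures under the four standard group-based models [1, 5] and for 3-class Jukes-Cantor mixtures [9]. Exponentially many classes are treated in [6, 10], provided that the trees share a substructure. Those proofs use minors of flattenings, which have degree $4r+1$ for DNA models.

Linear invariants distinguish single Jukes-Cantor trees, but Long and Sullivant found pairs of triplets with identical linear invariants. For these pairs they used linear forms to cancel two of the classes, and then computed nonlinear relations among the forms. This raises a question that appears not to have been studied: how high must the degree go as $r$ grows?

Define the *separating degree* $\operatorname{sep}(n,r)$ to be the least $d$ such that any two distinct multisets of $r$ binary trees on $n$ leaves are separated by invariants of degree at most $d$. We prove the following.

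**Theorem 1.1.** *For the Jukes-Cantor model, if $r\ge1$ and $n\ge 45+10\log_2 r$, then $\operatorname{sep}(n,r)=r$.*

A group-based model is specified by a finite abelian group $G$ and a subgroup $H\le \operatorname{Aut}(G)$, whose orbits record which parameters are identified. With a larger constant, we can answer the question for all such models.

**Theorem 1.2.** *For each nontrivial finite abelian group $G$ there is a constant $C_G$ with the following property. For every model $(G,H)$, every $r\ge 1$ and every $n\ge C_G\log(2r)$,*
$$
\operatorname{sep}(n,r)=\begin{cases} r&\text{if } H\ne 1,\\ 2r&\text{if } H=1.\end{cases}
$$

The first case includes the Kimura 2-parameter model. The second includes the Cavender-Farris-Neyman and Kimura 3-parameter models.

In the stated ranges, both theorems imply that the tree parameters are generically identifiable. The order $\log r$ for the number of leaves is best possible, though we have not optimized the constants. The invariants are obtained as solutions of linear systems, and we do not give closed formulas for them.

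In Section 2, we fix notation and describe the invariants of a mixture in terms of multilinear forms. In Section 3, we prove the lower bounds. We also show that the degree can grow linearly in $r$ even when no tree is repeated.

In Section 4, we make two counts for the Jukes-Cantor model. The linear invariants of one tree restrict to a large space of functions on any other tree. The square of its dimension is exponentially larger than the number of quadratic monomials on a tree. In Section 5, we use this gap to show that the cancellation method of [9] succeeds in the optimal degree, which proves Theorem 1.1.

When $H=1$, there are no linear invariants with which to cancel classes. In Section 6, we give a second construction, which multiplies binomial invariants while forcing each one to be evaluated on a single class. This proves Theorem 1.2.

## 2. Preliminaries

All trees are binary with leaf set $[n]$, where $n\ge4$. Unless stated otherwise, we root them at the leaf $n$. The set of leaves below an edge is a *clade*. A tree *displays* $ab|cd$ if its paths from $a$ to $b$ and from $c$ to $d$ are vertex-disjoint. Splits $A|A'$ and $C|C'$ are *incompatible* if $A\cap C$, $A\cap C'$, $A'\cap C$ and $A'\cap C'$ are all nonempty. Two distinct binary trees always have a pair of incompatible splits [11].

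We assume a uniform root distribution and work in Fourier coordinates [2, 4, 14]. This is a linear change of coordinates, so it preserves degrees. For $g\in G^n$ and $Y\subseteq[n]$, put $g(Y)=\sum_{y\in Y}g_y$. We call $g$ a *flow* if $g([n])=0$, and write $\Omega$ for the set of flows. The edge of a tree $U$ with clade $Y$ has *label* $g(Y)$. It has one parameter $a^Y_{[h]}$ for each $H$-orbit $[h]$ in $G$, and we set
$$
m_U(g)=\prod_{Y\text{ a clade of }U}a^Y_{[g(Y)]}.
$$
The variety $V_U\subseteq\mathbb C^\Omega$ is the closure of the set of points $x$ of the form $x(g)=m_U(g)$. It is a cone.

The Cavender-Farris-Neyman model has $G=\mathbb Z_2$ and $H=1$. The Kimura 3-parameter, Kimura 2-parameter and Jukes-Cantor models have $G=\mathbb Z_2\times\mathbb Z_2$, with $H$ of order $1$, $2$ and $6$ respectively.

For a multiset $T=\{T_1,\dots,T_r\}$, the join $V_T=V_{T_1}*\dots*V_{T_r}$ is the closure of $V_{T_1}+\dots+V_{T_r}$. An *invariant of $T$* is a homogeneous polynomial vanishing on $V_T$. Homogeneity costs nothing in degree, since the coordinate $x(0)$ equals $1$ on probability distributions.

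**Definition 2.1.** For distinct multisets $S,T$ of $r$ trees, let $\operatorname{sep}(S,T)$ be the least degree of an invariant of $S$ that is not an invariant of $T$, or $\infty$ if there is none. Thus $\operatorname{sep}(n,r)$ is the maximum of $\operatorname{sep}(S,T)$ over all ordered pairs.

If $\operatorname{sep}(n,r)$ is finite, then the tree parameters are generically identifiable. Indeed, for each $S\ne T$, the stochastic parameters of $T$ that map into $V_S$ lie in the zero set of a nonzero polynomial.

We identify a form $f$ of degree $d$ with its symmetric $d$-linear form, and write $x^j$ for $j$ arguments equal to $x$. The next lemma is the standard polarization criterion; see [8, 12].

**Lemma 2.2.** *A form $f$ of degree $d$ is an invariant of $T$ if and only if*
$$
f(x_1^{d_1},\dots,x_r^{d_r})=0 \tag{1}
$$
*for all $x_i\in V_{T_i}$ and all nonnegative integers $d_i$ with sum $d$.*

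*Proof.* The $V_{T_i}$ are cones. Up to nonzero constants, the expressions in (1) are the coefficients of $f(z_1x_1+\dots+z_rx_r)$ as a polynomial in the $z_i$. ∎

## 3. Lower Bounds

A form of low degree cannot involve all classes at once in (1). This gives lower bounds that hold for every $n\ge 4$. In a multiset, exponents denote multiplicities.

**Proposition 3.1.** *Let $t\ne u$ be trees, let $0\le a<r$, and put*
$$
S=\{t^a,u^{r-a}\},\qquad T=\{t^{a+1},u^{r-a-1}\}.
$$
*For every model, $\operatorname{sep}(S,T)\ge a+1$. If $H=1$ and $a=r-1$, then $\operatorname{sep}(S,T)\ge 2r$.*

*Proof.* Let $f$ be an invariant of $S$ of degree $d$, and consider one of the conditions (1) for $T$. If $d\le a$, some copy of $t$ has exponent $0$. Replacing that copy by $u$ turns the condition into one for $S$, so it holds.

Now let $H=1$, $a=r-1$ and $d<2r$. Some copy of $t$ has exponent at most $1$. The condition holds when the point in that position is taken from $V_u$. Distinct flows have distinct monomials $m_u(g)$, so $V_u$ spans $\mathbb C^\Omega$. By linearity, the condition holds for every point in that position. ∎

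Taking $a=r-1$ gives the lower bounds in Theorems 1.1 and 1.2.

The same pair shows that logarithmically many leaves are necessary (compare [3]). If $r>|G|^{n-1}$, then the sum of $r-1$ copies of $V_t$ is already the linear span of $V_t$. Hence $V_T\subseteq V_S$ and $\operatorname{sep}(n,r)=\infty$.

Repeated trees are not the only reason that high degrees are needed.

**Proposition 3.2.** *For the Jukes-Cantor model and $n\ge r+3$, there are sets $S\neq T$, each consisting of $r$ distinct trees, with $\operatorname{sep}(S,T)>r/2$.*

*Proof.* Let $u$ be a caterpillar with internal edges $e_1,\dots,e_{n-3}$, in order. Let $u_i$ be obtained by a nearest neighbor interchange across $e_i$. Then $u_i$ has every split of $u$ except the one at $e_i$.

For an edge $e$, let $z_e:\Omega\to\{0,1\}$ indicate that the label of $e$ is zero. The span of $V_u$ consists of the functions of $g$ that depend only on $m_u(g)$. It is therefore spanned by products of the $z_e$, and likewise for each $u_i$.

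If $e$ is the third edge at the common vertex of $e_i$ and $e_{i+1}$, then $z_{e_i}z_{e_{i+1}}=z_ez_{e_{i+1}}$. So every product can be written without $z_{e_i}$ or without $z_{e_{i+1}}$, and
$$
V_u\subseteq \operatorname{span}(V_{u_i}\cup V_{u_{i+1}}). \tag{2}
$$
(A containment of this kind on five leaves appears in [1, Section V].)

Put $S=\{u_1,\dots,u_r\}$ and $T=\{u_1,\dots,u_{r-1},u\}$. Let $f$ be an invariant of $S$ of degree at most $\lfloor r/2\rfloor$. Consider a condition (1) for $T$ in which $x\in V_u$ has exponent $j$. At least $j$ of the $\lfloor r/2\rfloor$ pairs $\{u_{2k-1},u_{2k}\}$ contribute no argument to it. Expand the $j$ copies of $x$ by (2), using a different such pair for each copy. Every resulting term vanishes by Lemma 2.2 for $S$. Thus $f$ is an invariant of $T$. ∎

## 4. Counting Subforests

In this section and the next, the model is Jukes-Cantor. A *subforest* of $U$ is a set of edges in which no internal vertex of $U$ has degree exactly one. The edges with nonzero label under a flow $g$ form a subforest, the *support* of $g$ in $U$. Two flows have the same monomial if and only if they have the same support.

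Steel and Fu [13] showed that a binary tree with $m$ leaves has $F_{2m-1}$ subforests, where $F_k$ denotes the Fibonacci numbers with $F_1=F_2=1$. Put
$$
\varphi=\frac{1+\sqrt5}{2},\qquad \lambda=3+\sqrt6 .
$$
We will use the bound $F_k\ge\varphi^{k-2}$ for $k\ge 1$. The proof of Theorem 1.1 rests on the inequality $\lambda<\varphi^4$.

**Lemma 4.1.** *For any tree $U$, the restrictions of quadratic forms to $V_U$ span a space of dimension at most $\lambda^{n-1}$.*

*Proof.* The monomial $m_U(g)m_U(g')$ is determined by recording, for each edge, how many of the two supports contain it. These numbers lie in $\{0,1,2\}$. At each internal vertex, each of the three numbers is at most the sum of the other two. We count all assignments with these properties.

Consider an edge together with the subtree below it. Let $x$ be the number of assignments that give this edge the value $0$, and $y$ the number that give it the value $1$. We claim that the value $2$ also occurs $y$ times. For an edge above a leaf, this holds with $x=y=1$.

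At an internal vertex, the possibilities for the two lower edges are as follows.

- Upper value $0$: $(0,0)$, $(1,1)$ and $(2,2)$.
- Upper value $j\in\{1,2\}$: $(0,j)$, $(j,0)$ and the four pairs in $\{1,2\}^2$.

So the claim follows by induction, and counts $(x,y)$ and $(x',y')$ combine to give
$$
(xx'+2yy',\ xy'+x'y+4yy').
$$
The number $s=2+\sqrt6$ satisfies $s^2=2+4s$, so $x+sy$ is multiplicative under this rule. At the top edge we get $x+sy=(1+s)^{n-1}=\lambda^{n-1}$. The total number of assignments is $x+2y\le x+sy$. ∎

Next we locate the difference between two trees at just two vertices.

**Lemma 4.2.** *Let $U\ne t$ be trees. There are internal vertices $v,w$ of $U$ and pairwise disjoint sets $A,B,C,D\subseteq[n]$ such that:*

1. *$A$ and $B$ are the leaf sets of two branches of $U$ at $v$, and $C$ and $D$ are the leaf sets of two branches at $w$;*
2. *$t$ does not display $ab|cd$ for any $a\in A$, $b\in B$, $c\in C$, $d\in D$.*

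*Proof.* Take a minimal clade of $U$ that is not a clade of $t$. It divides at a vertex $v$ into two clades $A$ and $B$, both of which are clades of $t$.

Let $P$ be the path in $t$ joining the top vertices of the subtrees on $A$ and $B$. It has at least two interior vertices, since $A\cup B$ is not a clade of $t$. Color each leaf outside $A\cup B$ by the vertex of $P$ nearest to it. At least two colors occur.

Reroot $U$ at a leaf of $A$, so that $[n]\setminus(A\cup B)$ is a clade. Inside it, take a minimal clade that is not monochromatic. This divides at a vertex $w$ into monochromatic clades $C$ and $D$ of different colors. In $t$, every path from $C$ to $D$ meets $P$, and every path from $A$ to $B$ contains $P$. ∎

The invariants in the next lemma are of the type introduced by Lake [7]. We produce them by exchanging two labels along a path, as in a Kempe chain argument.

**Lemma 4.3.** *Let $U\ne t$ be trees. The restrictions to $V_U$ of the linear invariants of $t$ span a space of dimension at least $\frac12\varphi^{2n-11}$.*

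*Proof.* Take $v,w,A,B,C,D$ from Lemma 4.2. Let $\mathcal W$ be the set of subforests of $U$ that contain the four edges leading from $v$ and $w$ into these branches, and omit the third edge at each of $v$ and $w$.

On a branch with $j$ leaves there are $F_{2j+1}-F_{2j-1}=F_{2j}$ choices. If $m$ leaves lie outside the four branches, there are $F_{2m-1}$ choices on the rest of the tree, where $F_{-1}=1$. Therefore
$$
|\mathcal W|=F_{2|A|}F_{2|B|}F_{2|C|}F_{2|D|}F_{2m-1}\ge \varphi^{2(n-m)-8}\varphi^{2m-3}=\varphi^{2n-11}.
$$

Fix $\gamma\in G\setminus\{0\}$. Given a flow and a tree, call an edge *odd* if its label is not in $\{0,\gamma\}$. Each internal vertex meets zero or two odd edges. The odd edges thus form disjoint paths, which pair up the leaves $y$ with $g_y\notin\{0,\gamma\}$.

Adding $\gamma$ to the flow at two leaves adds $\gamma$ to every label on the path between them. This preserves the support exactly when all edges of the path are odd, that is, when the two leaves are paired.

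Let $W\in\mathcal W$. It contains a path from some $a\in A$ to some $b\in B$. In a different component, it contains a path from some $c\in C$ to some $d\in D$. There is a flow $g$ with support $W$ for which both paths are odd. To construct it, give the pendant edges at $a$ and $c$ odd labels and work outward. At a vertex of degree two in $W$, copy the label. At a vertex of degree three, use the other two nonzero elements, placing the odd one on the continuation of the path if the vertex lies on it. Label the remaining components by the same rules, starting from any nonzero label.

In $U$, this flow pairs $a$ with $b$ and $c$ with $d$. It cannot do both in $t$, since $t$ does not display $ab|cd$. Hence some two leaves are paired in $t$ but not in $U$. Add $\gamma$ at these two leaves to obtain a flow $g'$. Then $x(g)-x(g')$ vanishes on $V_t$. On $V_U$, it is the difference of the monomials of $W$ and of a subforest $W'\ne W$.

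Form a graph on the subforests of $U$ with an edge $WW'$ for each $W\in\mathcal W$. The dimension of the span of these differences is the number of vertices minus the number of components. This is at least half the number of non-isolated vertices, and so at least $|\mathcal W|/2$. ∎

## 5. Invariants of Jukes-Cantor Mixtures

As in [9], we look for a polynomial in linear forms that cancel some of the classes. We find it in a prolongation of a space of quadrics, in the sense of [8, 12]. A generic choice of the linear forms ensures that it does not vanish on the second mixture.

**Lemma 5.1.** *Let $c\ge0$ and $N\ge1$ be integers. Let $X_1,\dots,X_c$ and $Y_1,\dots,Y_{c+1}$ be cones in a complex vector space, and let $\Lambda$ be a space of linear forms. Suppose that:*

1. *the restriction of $\Lambda$ to each $Y_j$ has dimension at least $N$;*
2. *the restrictions of quadratic forms to each $X_i$ span a space of dimension at most $Q$;*
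3. *$c^2(c+1)Q\le N^2$.*

*Then some form of degree $c+1$ in the elements of $\Lambda$ vanishes on $X_1+\dots+X_c$ but not on $Y_1+\dots+Y_{c+1}$.*

*Proof.* The case $c=0$ is immediate, so let $d=c+1\ge2$. A generic $N$-dimensional subspace $\Lambda_0\subseteq\Lambda$ restricts injectively to every $Y_j$. Let $\pi$ be the evaluation map from the ambient space to $L=\Lambda_0^*$. Then every $\pi(Y_j)$ spans $L$.

We seek a nonzero symmetric $d$-linear form $f$ on $L$ such that
$$
f(\pi x,\pi x,\,\cdot\,,\dots,\,\cdot\,)=0\qquad\text{for all }x\in X_1\cup\dots\cup X_c. \tag{3}
$$
For each $i$, the tensors $\pi x\otimes\pi x$ with $x\in X_i$ span a space of dimension at most $Q$. So (3) imposes at most $cQ\binom{N+d-3}{d-2}$ linear equations on $\binom{N+d-1}{d}$ unknowns. There is a nonzero solution, because
$$
\binom{N+d-1}{d}\Big/\binom{N+d-3}{d-2}=\frac{(N+d-1)(N+d-2)}{d(d-1)}>\frac{N^2}{c(c+1)}\ge cQ .
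$$

When $f\circ\pi$ is expanded at a sum of $c$ points, every term has a repeated argument. By (3), it vanishes on $X_1+\dots+X_c$. If it also vanished on $Y_1+\dots+Y_d$, polarization would give $f(\pi y_1,\dots,\pi y_d)=0$ for all $y_j\in Y_j$. Since each $\pi(Y_j)$ spans $L$, this would force $f=0$. ∎

**Theorem 5.2.** *Let $n\ge45+10\log_2r$, and let $S,T$ be multisets of $r$ trees. If a tree $t$ occurs $k$ times in $S$ and fewer than $k$ times in $T$, then for the Jukes-Cantor model*
$$
\operatorname{sep}(S,T)\le r-k+1 .
$$

*Proof.* Put $c=r-k$. Let $X_1,\dots,X_c$ be the varieties of the members of $S$ other than $t$. At least $c+1$ members of $T$ differ from $t$; let $Y_1,\dots,Y_{c+1}$ be the varieties of $c+1$ of them. Let $\Lambda$ be the space of linear invariants of $t$.

By Lemmas 4.1 and 4.3, the first two hypotheses of Lemma 5.1 hold with $N=\lceil\frac12\varphi^{2n-11}\rceil$ and $Q=\lambda^{n-1}$. Since $c+1\le r$, the third holds as soon as
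$$
(\varphi^4/\lambda)^n\ge (4\varphi^{22}/\lambda)\,r^3 .
$$
We have $\varphi^4/\lambda>1.2577$ and $4\varphi^{22}/\lambda<29100$. Also $1.2577^{45}>30000$ and $1.2577^{10}>8$. The left side is therefore at least $30000\,r^3$, as required.

The form given by Lemma 5.1 is a polynomial in elements of $\Lambda$, so adding points of $V_t$ to its argument does not change its value. It is therefore an invariant of $S$. It is not an invariant of $T$, since $Y_1+\dots+Y_{c+1}\subseteq V_T$. ∎

*Proof of Theorem 1.1.* If $S\ne T$, some tree occurs more often in $S$ than in $T$. Theorem 5.2 then gives $\operatorname{sep}(S,T)\le r$, and Proposition 3.1 shows that $r$ is attained. ∎

**Example 5.3.** Let $n\ge45+10\log_2 r$, and take $S,T$ as in Proposition 3.1. The upper and lower bounds agree in both directions:
$$
\operatorname{sep}(S,T)=a+1,\qquad \operatorname{sep}(T,S)=r-a .
$$
Thus every degree from $1$ to $r$ occurs.

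When two joins have the same dimension, an invariant in just one direction is enough to prove mutual noncontainment, and this shortcut is used in [9]. The choice $a=\lfloor r/2\rfloor$ shows that even then degree $\lceil r/2\rceil$ can be needed. We do not know whether that degree always suffices in at least one direction.

## 6. Invariants of Group-Based Mixtures

Now let $(G,H)$ be any model. Put $\delta=1$ if $H\ne1$ and $\delta=2$ if $H=1$. Fix $\gamma\in G\setminus\{0\}$. If $\delta=1$, choose it together with some $\alpha\in H$ such that $\alpha\gamma\ne\gamma$.

We will build an invariant of degree $\delta r$ from products of $r$ binomials of degree $\delta$. When such a product is evaluated on a mixture, unwanted terms arise in which one class enters two different binomials. We will cancel these terms by taking a linear combination of many products.

### 6.1. Binomials

The binomials we use are standard edge invariants [14], with labels chosen in a particular way.

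Let $U\ne t$ be trees. Choose a split $A|A'$ of $t$ that is incompatible with a split $C|C'$ of $U$. Let $K$ consist of one leaf from each of the sets
$$
A\cap C,\quad A\cap C',\quad A'\cap C,\quad A'\cap C'. \tag{4}
$$
A *pattern* assigns to each leaf $y\notin K$ an element $s_y\in G\setminus\{0\}$ and an index $c_y\in[\delta]$.

Given a pattern and a set $Z\subseteq[n]\setminus K$, define a flow $g^c$ for each $c\in[\delta]$ as follows. For $y\notin K$, put $g^c_y=s_y$ if $y\in Z$ and $c_y=c$, and put $g^c_y=0$ otherwise. On $K$, choose the entries so that the sums over the four sets (4) are $(-\gamma,\gamma,\gamma,-\gamma)$ for $g^1$ and, if $\delta=2$, $(0,0,0,0)$ for $g^2$.

If $\delta=1$, obtain $h^1$ from $g^1$ by applying $\alpha$ to the entries in $A'$. If $\delta=2$, obtain $h^1,h^2$ from $g^1,g^2$ by exchanging their entries in $A'$. Define the $\delta$-linear form
$$
R_Z(x_1,\dots,x_\delta)=\prod_{c=1}^\delta x_c(g^c)-\prod_{c=1}^\delta x_c(h^c),
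$$
and write $R_Z[x]$ for its value when all arguments equal $x$.

The torus $(\mathbb C^*)^n$ acts on $\mathbb C^\Omega$ by multiplying $x(g)$ by $\prod_{y:\,g_y\ne0}z_y$. This rescales parameters on pendant edges, so it preserves the variety of every tree.

**Lemma 6.1.** *The binomial $R_Z[x]$ vanishes on $V_t$ but not on $V_U$. It is a weight vector for the torus, and for a fixed pattern its weight determines $Z$.*

*Proof.* All the flows above have sum zero on $A$ and on $A'$. Every edge of $t$ has one side contained in $A$ or in $A'$. For such a flow, $m_t$ is therefore a monomial depending only on the entries in $A$, times a monomial depending only on the entries in $A'$. The second factor is unchanged by $\alpha$. So for either value of $\delta$, the two terms of $R_Z[x]$ agree on $V_t$.

On the other hand, every $g^c(C)$ is zero, while $h^1(C)$ equals $\alpha\gamma-\gamma$ or $-\gamma$. So on $V_U$ the two terms are monomials that differ at the edge $C|C'$.

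At each leaf, the number of $g^c$ with a nonzero entry equals the number of $h^c$ with a nonzero entry. The two terms thus have the same weight. Outside $K$, this weight is the indicator vector of $Z$. ∎

We also need to know how these flows depend on $Z$. Fix one of the $2\delta$ flows $g^c,h^c$, and call it $k$. The pattern determines a vector $p\in G^{[n]\setminus K}$ such that, outside $K$, we have $k_y=p_y$ for $y\in Z$ and $k_y=0$ otherwise. Put $D=\{y:p_y\neq0\}$. The entries of $k$ on $K$ are determined by its other entries. We obtain two properties.

**(P1)** The flow $k$ depends only on $Z\cap D$. If $\delta=2$, the other flow in the same term of $R_Z$ depends only on $Z\setminus D$.

**(P2)** If the pattern is uniformly random, then the $p_y$ are independent, and each takes every nonzero value with probability $1/(\delta(|G|-1))\ge 1/(2|G|)$.

### 6.2. Coincidences among monomials

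The next lemma takes the place of Lemma 4.1. It says that flows coming from two independent patterns yield far fewer quadratic monomials than there are pairs of flows. Put
$$
\beta=(4|G|)^{-6},\qquad \theta=1-\beta/2.
$$

**Lemma 6.2.** *Let $U$ be a tree, and let $K\subseteq[n]$ with $|K|\le8$. For $y\notin K$, let $p_y,p'_y$ be mutually independent random elements of $G$, each taking every nonzero value with probability at least $1/(2|G|)$. Let $\mu$ be the number of distinct monomials $m_U(g)m_U(g')$ with $g,g'\in G^n$ and*
$$
g_y\in\{0,p_y\},\quad g'_y\in\{0,p'_y\}\qquad(y\notin K). \tag{5}
$$
*Put $\nu=\prod_{y\notin K}|\{0,p_y\}|\cdot|\{0,p'_y\}|$. Then*
$$
\mathbb E[\mu/\nu]\le |G|^{16}\,\theta^{\,n/6-8}.
$$

*Proof.* We first find many places in $U$ where entries of $g$ and $g'$ might be exchanged. A *switch* is one of the following configurations.

- An internal vertex whose children are two leaves $y,z$. Here we put $X=\emptyset$.
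- Three consecutive internal vertices on an ascending path, each having exactly one leaf child. We call these leaves $x,y,z$ from bottom to top, and let $X$ be the set of leaves below the bottom vertex.

Suppose that $c$ internal vertices have two leaf children. Then $c-1$ have none, and $n-1-2c$ have exactly one. The vertices of the last kind form at most $2c-1$ maximal ascending paths, since each such path lies directly above a different vertex of one of the first two kinds. Cutting these paths into triples leaves at most two unused vertices per path. We obtain at least
$$
\max\Big(c,\ c+\frac{n-1-2c-2(2c-1)}{3}\Big)=\max\Big(c,\ \frac{n+1}3-c\Big)\ge \frac n6
$$
vertex-disjoint switches. After discarding those with one of their leaves $x,y,z$ in $K$, at least $n/6-8$ remain.

Fix the entries of $g$ and $g'$ on $K$, in one of at most $|G|^{16}$ ways. There are then $\nu$ pairs satisfying (5). Call a switch *active* for a pair if
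$$
p_y=p'_y,\quad p_z=p'_z,\quad g(X)=g'(X),\quad g_y+g_z=g'_y+g'_z,\quad g_y\ne g'_y .
$$

At an active switch, exchange $g_y$ with $g'_y$ and $g_z$ with $g'_z$. This gives a different pair satisfying (5). The only clades containing exactly one of $y,z$ are $\{y\}$, $\{z\}$ and $X\cup\{y\}$. On these clades the two labels are exchanged, and on all others they are unchanged. Hence $m_U(g)m_U(g')$ is unchanged.

The set of active switches is also unchanged, since none of those three clades is the set $X$ of another switch. So if a pair has $\ell$ active switches, at least $2^\ell$ pairs have its monomial. The number of monomials is therefore at most $\sum 2^{-\ell}$, summed over the $\nu$ pairs.

It now suffices to prove $\mathbb E[2^{-\ell}]\le\theta^{\,n/6-8}$, where we first choose $p,p'$ and then choose one of the $\nu$ pairs uniformly. In this experiment, the data $(p_y,p'_y,g_y,g'_y)$ at different leaves are independent.

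Condition on the data at all leaves other than the two or three leaves of one switch. That switch is active if all of the following hold:

- the data at $y$ are $(\gamma,\gamma,\gamma,0)$;
- the data at $z$ are $(\gamma,\gamma,0,\gamma)$;
- for a switch of the second kind, $g'_x=0$ and $g_x$ has the unique value that makes $g(X)=g'(X)$.

Each event has probability at least $(4|G|)^{-2}$. So the switch is active with conditional probability at least $\beta$.

Order the switches so that each comes after all switches below it. Whether a switch is active depends only on leaves below its top vertex, and these include no leaf of a later switch. Whatever happens at the earlier switches, each switch is thus active with probability at least $\beta$. Each one contributes a factor of at most $1-\beta/2=\theta$ to $\mathbb E[2^{-\ell}]$. ∎

### 6.3. Assembling the invariant

*Proof of Theorem 1.2.* Choose $C_G$ so that, for all $r\ge1$, the condition $n\ge C_G\log(2r)$ implies
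$$
2^{n-4}\ge r\qquad\text{and}\qquad 64\,r^5\,|G|^{16}\,\theta^{\,n/6-8}<1. \tag{6}
$$
By Proposition 3.1, it suffices to show that $\operatorname{sep}(S,T)\le\delta r$ whenever $S\ne T$.

Let $t$ be a tree that occurs more often in $S$ than in $T$. If $T_i\ne t$, put $t_i=t$. Otherwise, let $t_i$ be any tree other than $t$. Apply Section 6.1 to each pair $(T_i,t_i)$ in place of $(U,t)$, with patterns to be chosen below. This gives sets $K_i$ and forms $R_{i,Z}$ for $Z\subseteq[n]\setminus K_i$.

Put $M=\lfloor2^{n-4}/r\rfloor$, so that $2^{n-4}\le2rM$. For each $i$, the binomials $R_{i,Z}[x]$ have $2^{n-4}$ different weights. For any choice of patterns, we can therefore greedily choose families $\mathcal Z_1,\dots,\mathcal Z_r$, each of $M$ sets, such that the $rM$ binomials $R_{i,Z}[x]$ with $Z\in\mathcal Z_i$ have pairwise distinct weights.

Consider the $\delta r$-linear form
$$
\Psi=\sum_{Z_1\in\mathcal Z_1,\dots,Z_r\in\mathcal Z_r}b(Z_1,\dots,Z_r)\,R_{1,Z_1}\otimes\dots\otimes R_{r,Z_r},
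$$
which has $M^r$ unknown coefficients. We set $b=0$ on all other tuples. The arguments of $\Psi$ fall into $r$ *rows* of $\delta$ arguments, one row for each factor. We claim that the patterns and a nonzero $b$ can be chosen so that the following holds.

$(*)$ *If $U$ belongs to $S$ or $T$, then $\Psi$ vanishes whenever the same point of $V_U$ occurs in two different rows.*

Fix rows $i<j$ and a tree $U$ in $S$ or $T$. Fix one of the $2\delta$ flows of row $i$ and one of the $2\delta$ flows of row $j$. Call them $k$ and $k'$, with sets $D$ and $D'$ as in (P1). For each value of $Z_i\setminus D$, of $Z_j\setminus D'$, and of the $Z_l\in\mathcal Z_l$ with $l\ne i,j$, impose the polynomial identity
$$
\sum_{Z_i\cap D,\ Z_j\cap D'}b(Z_1,\dots,Z_r)\,m_U(k)\,m_U(k')=0. \tag{7}
$$

Taken over all choices, these identities imply $(*)$. To see this, split each of $R_{i,Z_i}$ and $R_{j,Z_j}$ into its two terms. In each of the four resulting sums, the repeated point $x$ contributes a factor $x(k)x(k')$. By (P1), all the other factors are constant over the sum in (7).

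We now count the linear equations on $b$ that come from one choice of $i,j,U,k,k'$. Let $\mu$ and $\nu$ be as in Lemma 6.2, with $K=K_i\cup K_j$ and with the vectors $p,p'$ that belong to $k,k'$. Then $\nu\le2^{|D|+|D'|}$, and each identity (7) amounts to at most $\mu$ equations. The number of equations is therefore at most
$$
\mu\cdot2^{2(n-4)-|D|-|D'|}\cdot M^{r-2}\le 4r^2\,\frac{\mu}{\nu}\,M^r .
$$

There are at most $\binom r2\cdot2r\cdot16\le16r^3$ choices of $i,j,U,k,k'$, and each ratio $\mu/\nu$ depends only on the patterns. Choose the $r$ patterns independently and uniformly. By (P2), Lemma 6.2 and (6), the expected sum of the quantities $4r^2\mu/\nu$ is less than $1$. For some choice of patterns there are thus fewer than $M^r$ equations, and so there is a nonzero solution $b$. This proves the claim.

Let $f(x)=\Psi(x,\dots,x)$, a form of degree $\delta r$. Evaluate it at $x_1+\dots+x_r$, where the $x_j$ come from the varieties of the members of $S$, or from those of $T$. By $(*)$, a term of the multilinear expansion can survive only if no index $j$ is used in two rows. There are $r$ rows and only $r$ indices, so each row uses exactly one index. Therefore
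$$
f(x_1+\dots+x_r)=\sum_{\sigma\in\mathfrak S_r}\ \sum_{Z_1,\dots,Z_r}b(Z_1,\dots,Z_r)\prod_{i=1}^rR_{i,Z_i}[x_{\sigma(i)}]. \tag{8}
$$

Suppose first that $x_j\in V_{S_j}$ for all $j$. There are more copies of $t$ in $S$ than rows $i$ with $T_i=t$. Every $\sigma$ thus places a point of $V_t$ in some row with $t_i=t$. The factor from that row vanishes by Lemma 6.1, so $f$ is an invariant of $S$.

Now suppose that $x_j\in V_{T_j}$ for all $j$, and let a separate copy of the torus act on each $x_j$. If (8) vanished identically, so would each of its weight components. Choose $(Z_1,\dots,Z_r)$ with a nonzero coefficient. Consider the component whose weight in $x_j$ is that of $R_{j,Z_j}[x]$, for every $j$. Since the $rM$ weights are distinct, this component is the single term
$$
b(Z_1,\dots,Z_r)\prod_{j=1}^rR_{j,Z_j}[x_j].
$$
By Lemma 6.1, it is nonzero for suitable $x_j\in V_{T_j}$. Hence $f$ is not an invariant of $T$, and $\operatorname{sep}(S,T)\le\delta r$. ∎
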